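\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\bm{X}}
\newcommand{\G}{\bm{\Gamma}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Converse for Semantic-Aware Multi-Terminal Coding of Gaussian Mixture Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Shao, Wu, Chen and Zhang bounded from below the sum rate needed to recover a finite-valued semantic source under logarithmic loss, together with its Gaussian observations under mean squared error. We give a short proof of their bound, with the same constants and on the whole distortion range, in the setting of their own proof, where the observations are conditionally independent given the semantic source. We apply Fano's inequality to the uncoded source instead of the decoder output, which shows that the bound is a relaxation of the Shannon lower bound. No auxiliary random variable or analysis of the decoder's semantic error is needed. The printed statement also allows correlated observation noise, and we show that it is false in that generality. Our proof gives a version for every positive definite noise covariance after two changes: one variance is corrected and one matrix constraint is removed. Neither change suffices alone.
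\end{abstract}

\begin{IEEEkeywords}
Semantic source, multi-terminal source coding, Gaussian mixture, Shannon lower bound, Fano's inequality.
\end{IEEEkeywords}

\section{Introduction}

Semantic communication asks a receiver to recover what a signal means, often along with the signal itself. Liu et al.\ \cite{Liu} expressed this as a rate-distortion problem with two fidelity criteria, one for a hidden state and one for its observation. Shi et al.\ \cite{Shi} carried the model over to $L$ separate encoders. They took the state to be a label with finitely many values, observed in Gaussian noise, and measured its recovery by the logarithmic loss studied by Courtade and Weissman \cite{CW}.

The main result of Shi et al.\ is an outer bound on the sum rate \cite[Thm.~2]{Shi}. Their proof starts from a single-letter converse with auxiliary random variables $\bm U$, and then bounds the uncertainty $H(S|\bm U)$ that remains at the decoder. For this it detects the label from the reconstructed observations, splits the error event at a free threshold, and controls one part by a Gaussian tail and the other by the reconstruction error. We know of no other proof.

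The tools we use are older. The Shannon lower bound (SLB) goes back to Shannon \cite{Shannon}, and Zamir and Berger \cite{ZB} studied its multi-terminal form at high resolution. Closest to our argument is the work of Reznic et al.\ \cite{RZF}, who combined the SLB with Fano's inequality for a scalar Gaussian mixture, as recalled in \cite[Sec.~IV-B]{Shi}. More recently, Lee \cite{Lee} estimated mixture entropies through the standard identity $h(\X)=h(\X|S)+I(S;\X)$. Wang and G\"und\"uz \cite{WG} gave a single-encoder scheme that attains the SLB of a Gaussian mixture at small distortion.

In \cite{Shi} the new bound is presented as an improvement on the SLB. We observe that the SLB of the whole observation vector already implies it. The technique is that of \cite{Shannon,RZF}; this implication and the counterexamples are what we add. Our contributions are as follows.
\begin{enumerate}[a)]
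\item We prove \cite[Thm.~2]{Shi} for conditionally independent observations, with no further restriction. The proof takes about half a page and uses only the Gaussian maximum entropy property, Fano's inequality and elementary rules for entropy. It also gives the exact gap to the SLB.
\item For an arbitrary positive definite noise covariance, the same proof gives the bound with two amendments. We show by examples that the printed statement fails for some correlated noises, and that neither amendment alone repairs it.
\end{enumerate}

The rest of the paper is arranged as follows. Section~\ref{sec:model} sets up the problem, Section~\ref{sec:main} presents the converse, Section~\ref{sec:corr} treats correlated noise, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

Logarithms are to base $2$. We write $H(\cdot)$ for entropy, $h(\cdot)$ for differential entropy and $Q(\cdot)$ for the standard Gaussian tail function. The all-one vector is $\one$, the $i$-th unit vector is $\bm e_i$, and $\preceq$ is the positive semidefinite order. Theorem and equation numbers of \cite{Shi} refer to the arXiv text.

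\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

Let $M\ge2$. The semantic source $S$ takes values in $\{1,\dots,M\}$ with distribution $\bm\omega$, so that $H(\bm\omega)=H(S)$. The observations are
\begin{equation}
\X=(X_1,\dots,X_L)^T=S\one+\bm N,
\end{equation}
where $\bm N\sim\mathcal N(\bm 0,\K)$ is independent of $S$ and $\K$ is positive definite.

A code acts on $k$ independent copies of $(S,\X)$. Encoder $i$ maps $X_i^k=(X_{i,1},\dots,X_{i,k})$ into a finite set $\mathcal C_i$, and the sum rate is $\frac1k\sum_i\log|\mathcal C_i|$. From the $L$ messages, the decoder forms reconstructions $\hat X_i^k\in\mathbb R^k$ and distributions $\hat S_1,\dots,\hat S_k$ on $\{1,\dots,M\}$.

\begin{definition}
Given $D_S$ and $\bm D=(D_1,\dots,D_L)$, a code is admissible if
\begin{equation}
\frac1k\sum_{j=1}^k\mathbb E\log\frac1{\hat S_j(S_j)}\le D_S,\qquad
\frac1k\,\mathbb E\|X_i^k-\hat X_i^k\|^2\le D_i,\quad i=1,\dots,L.
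\end{equation}
The sum rate-distortion function $R(D_S,\bm D)$ is the infimum of the sum rates of admissible codes of all block lengths. It is $+\infty$ if there are none.
\end{definition}

\subsection{The Outer Bound of Shi et al.}

For $\tau>0$ and an $L\times L$ matrix $\G\succeq\mathbf O$, put
\begin{align}
p_\tau(\G)&=\min\left\{1,\ \inf_{0<\alpha<1/2}\left[2Q\left(\frac{L\alpha}{\sqrt\tau}\right)+\frac{\tr\G}{L(\frac12-\alpha)^2}\right]\right\},\label{eq:p}\\
\beta_\tau(\G)&=\min\{D_S,\ 1+p_\tau(\G)\log(M-1)\},\label{eq:beta}\\
F_\tau(\G)&=H(\bm\omega)-\beta_\tau(\G)+\frac12\log\frac{\det\K}{\det\G},\label{eq:F}
\end{align}
with $F_\tau(\G)=+\infty$ for singular $\G$.

\begin{definition}[{\cite[Eqs.~(27)--(30)]{Shi}}]
On the range
\begin{equation}\label{eq:range}
H(S|\X)\le D_S\le H(\bm\omega),\qquad 0\le D_i\le K_{ii},\quad i=1,\dots,L,
\end{equation}
define
\begin{equation}\label{eq:out}
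R_{\rm out}(D_S,\bm D)=\inf\left\{F_{\tr\K}(\G):\ \mathbf O\preceq\G\preceq\K,\ \ \Gamma_{ii}\le D_i\text{ for all }i\right\}.
\end{equation}
\end{definition}

The main theorem of \cite{Shi} asserts that $R\ge R_{\rm out}$ on the range \eqref{eq:range}.

\begin{remark}\label{rem:scope}
The model of \cite{Shi} has the observations conditionally independent given $S$ \cite[Eq.~(12)]{Shi}, which here means that $\K$ is diagonal. The proof in \cite[App.~C]{Shi} relies on this when it takes $S$ as the remote source and when it takes $\tr\K/L^2$ as the variance of the average noise. However, the text preceding the theorem asks only that $\K$ be positive definite. We settle both readings.
\end{remark}

\section{Fundamental Limits with Gaussian Mixture Sources}\label{sec:main}

\subsection{The Converse}

For positive $D_1,\dots,D_L$, let $\Del=\mathrm{diag}\{D_1,\dots,D_L\}$ and
\begin{equation}\label{eq:slb}
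R_{\rm SLB}(\bm D)=H(\bm\omega)-H(S|\X)+\frac12\log\frac{\det\K}{\det\Del}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\K$ be positive definite and $D_S\ge H(S|\X)$.
\begin{enumerate}[1)]
\item If all $D_i$ are positive, then for every $\tau\ge\one^T\K\one$,
\begin{equation}\label{eq:main}
R(D_S,\bm D)\ \ge\ R_{\rm SLB}(\bm D)\ \ge\ F_\tau(\Del).
\end{equation}
\item If $\K$ is diagonal, then $R(D_S,\bm D)\ge R_{\rm out}(D_S,\bm D)$ on the whole range \eqref{eq:range}. The same holds for any $\K$ and $\bm D$ with $\one^T\K\one\le\tr\K$ and $\Del\preceq\K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The expressions $R_{\rm SLB}(\bm D)$ and $F_\tau(\Del)$ differ in one term only: the first subtracts $H(S|\X)$, and the second subtracts $\beta_\tau(\Del)$. So once the SLB is in hand, it is enough to bound $H(S|\X)$, which does not depend on the code. We detect the label by rounding an average, as in \cite{Shi}, but we average the observations and not their reconstructions. There is then no reconstruction error to control and no event to split. The proof uses neither the semantic decoder nor the separation of the encoders.

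\subsection{Comparison with the Shannon Lower Bound}

\begin{corollary}\label{cor:gap}
Let $\K$ be diagonal, and let \eqref{eq:range} hold with all $D_i>0$. Then
\begin{equation}
R_{\rm SLB}(\bm D)-R_{\rm out}(D_S,\bm D)=\beta_{\tr\K}(\Del)-H(S|\X)\ \ge\ 0.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Every $\G$ feasible in \eqref{eq:out} has $\tr\G\le\tr\Del$ and, by Hadamard's inequality, $\det\G\le\det\Del$. Since $\beta_\tau$ is nondecreasing in the trace, the feasible point $\Del$ is a minimizer (compare \cite[Lemma~1]{Shi}). Now subtract \eqref{eq:F} from \eqref{eq:slb} and use \eqref{eq:main}.
\end{IEEEproof}

\begin{example}
In the setting of Corollary~\ref{cor:gap}, take $M=2$. Then $\beta_\tau=D_S$, and the gap is $D_S-H(S|\X)$. It grows from $0$ to $I(S;\X)$ as $D_S$ runs through its range.
\end{example}

\section{Correlated Observation Noise}\label{sec:corr}

Make two amendments in \eqref{eq:out}:
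\begin{enumerate}[i)]
\item replace $\tr\K$ by $\one^T\K\one$;
\item delete the constraint $\G\preceq\K$.
\end{enumerate}
The point $\Del$ is then feasible, so by \eqref{eq:main} the amended bound holds for every positive definite $\K$. For diagonal $\K$, the amendments do not change the value of the bound on the range \eqref{eq:range}, by the proof of Corollary~\ref{cor:gap}. For general $\K$, neither can be omitted.

\begin{proposition}\label{prop:false}
Let $M=3$ and $L=400$, and let $S$ be uniform. There are two instances, each with a non-diagonal positive definite $\K$ and distortions satisfying \eqref{eq:range}, in which
\[
R(D_S,\bm D)<R_{\rm out}(D_S,\bm D).
\]
In the first, this inequality persists after amendment ii) alone. In the second, it persists after amendment i) alone.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:false}.
\end{IEEEproof}

In the first instance the agents share almost the same noise, so averaging does not reduce it as $\tr\K/L^2$ would suggest. In the second, the constraint $\G\preceq\K$ forces $\tr\G$ to be small although most observations need only a coarse reconstruction. Proposition~\ref{prop:false} only delimits the theorem; it is not used in its proof.

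\section{Conclusion}\label{sec:end}

For conditionally independent observations, the outer bound of \cite{Shi} follows from the Shannon lower bound and one application of Fano's inequality to the source, and it never exceeds the Shannon lower bound. For correlated noise the printed bound can fail, and the same argument proves an amended one.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove the SLB and then bound $H(S|\X)$. We use two textbook facts \cite{CT}.
\begin{itemize}
\item \emph{Maximum entropy.} If $W\in\mathbb R^k$ has a density and $\mathbb E\|W\|^2\le kD$, then $h(W)\le\frac k2\log(2\pi eD)$.
\item \emph{Fano's inequality.} If $\tilde S\in\{1,\dots,M\}$ is a function of $\X$, then $H(S|\X)\le1+\mathbb P\{\tilde S\ne S\}\log(M-1)$.
\end{itemize}

\emph{Step 1: the rate.} Take an admissible code of sum rate $r$. Its reconstruction $\hat{\X}^k$ has at most $2^{kr}$ values, so
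\begin{align*}
kr\ \ge\ I(\X^k;\hat{\X}^k)
&=k\,h(\X)-h(\X^k-\hat{\X}^k\,|\,\hat{\X}^k)\\
&\overset{(a)}{\ge}k\,h(\X)-\sum_{i=1}^Lh(X_i^k-\hat X_i^k)\\
&\overset{(b)}{\ge}k\,h(\X)-\frac k2\sum_{i=1}^L\log(2\pi eD_i).
\end{align*}
Here $(a)$ drops the conditioning and uses subadditivity, and $(b)$ is the maximum entropy property. Substituting
\[
h(\X)=I(S;\X)+h(\bm N)=H(\bm\omega)-H(S|\X)+\tfrac12\log\big((2\pi e)^L\det\K\big)
\]
gives $r\ge R_{\rm SLB}(\bm D)$.

\emph{Step 2: the label.} Let $\tilde S$ be a point of $\{1,\dots,M\}$ nearest to $\frac1L\one^T\X=S+\frac1L\one^T\bm N$. An error requires $|\one^T\bm N|\ge L/2$, and $\one^T\bm N$ is a centered Gaussian variable of variance $\one^T\K\one\le\tau$. Hence
\[
\mathbb P\{\tilde S\ne S\}\ \le\ 2Q\left(\frac{L}{2\sqrt\tau}\right)\ \le\ p_\tau(\Del),
\]
where the last inequality holds because $Q$ is decreasing, $Q(0)=\frac12$, and $\alpha<\frac12$ in \eqref{eq:p}. Fano's inequality and the hypothesis $H(S|\X)\le D_S$ now give $H(S|\X)\le\beta_\tau(\Del)$. This is $R_{\rm SLB}(\bm D)\ge F_\tau(\Del)$, and part 1) is proved.

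For part 2), if some $D_i=0$ then no code is admissible, since $X_i^k$ has a density and $\hat X_i^k$ has finitely many values. Otherwise, $\one^T\K\one\le\tr\K$ lets us take $\tau=\tr\K$ in \eqref{eq:main}, and $\Del\preceq\K$ makes $\Del$ feasible in \eqref{eq:out}. Thus $R\ge F_{\tr\K}(\Del)\ge R_{\rm out}$. Both conditions hold when $\K$ is diagonal and $D_i\le K_{ii}$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

We describe the two instances, give a code in which only the first agent transmits, and compare its rate with the bound. We use the following classical result \cite{Shannon,Berger}. For a memoryless real source of finite variance $v$ and any $0<d<v$, every rate above $\frac12\log(v/d)$ suffices for mean squared error at most $d$ at some block length.

\emph{The instances.} Let $\delta=10^{-3}$ and $d=10^{-8}$. Let $Z_1,\dots,Z_L$ be independent standard Gaussian variables, independent of $S$, and set
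\[
X_1=S+2Z_1,\qquad X_i=S+2\theta_iZ_1+\sqrt\delta\,Z_i\quad(i\ge2).
\]
Take $D_S=\log3$ and $D_1=d$. For $i\ge2$, take
\begin{itemize}
\item $\theta_i=1$ and $D_i=\delta+d$ in the first instance;
\item $\theta_i=(-1)^{i-1}$ and $D_i=4$ in the second instance.
\end{itemize}
In both, $\K$ is positive definite, $\det\K=4\delta^{L-1}$, $\tr\K=4L+(L-1)\delta$, and \eqref{eq:range} holds. In the second, $\one^T\K\one=(L-1)\delta<\tr\K$.

\emph{A code.} The source $S$ has mean $2$ and variance $2/3$, so $X_1$ has variance $14/3$. The first agent describes $X_1$ with distortion at most $d$, and the others send nothing. The decoder outputs the uniform distribution for $S$, which meets $D_S$. For $i\ge2$ it sets $\hat X_i=2+\theta_i(\hat X_1-2)$ letter by letter. Then
\[
X_i-\hat X_i=\sqrt\delta\,Z_i+(1-\theta_i)(S-2)+\theta_i(X_1-\hat X_1).
\]
The first term is centered and independent of the other two. By Minkowski's inequality, the distortion is at most
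\[
\delta+\big((1-\theta_i)\sqrt{2/3}+\sqrt d\big)^2 .
\]
This equals $\delta+d$ if $\theta_i=1$ and is less than $4$ if $\theta_i=-1$. So the code is admissible in both instances, and
\begin{equation}\label{eq:upper}
R(D_S,\bm D)\le\frac12\log\frac4d+\frac12\log\frac76<\frac12\log\frac4d+0.12 .
\end{equation}

\emph{The bound.} Let $\G\succeq\mathbf O$ satisfy $\Gamma_{ii}\le D_i$ for all $i$. In the second instance, assume also that $\G\preceq\K$. We claim that
\begin{equation}\label{eq:claim}
\det\G\le d(\delta+d)^{L-1},\qquad \tr\G\le2L(\delta+d).
\end{equation}
In the first instance this follows from Hadamard's inequality and the diagonal constraints.

In the second, put $\bm v_i=\bm e_i-\theta_i\bm e_1$ for $i\ge2$. Then $\bm v_i^T\G\bm v_i\le\bm v_i^T\K\bm v_i=\delta$. The matrix $\mathbf V$ with columns $\bm e_1,\bm v_2,\dots,\bm v_L$ has determinant $1$, so Hadamard's inequality for $\mathbf V^T\G\mathbf V$ gives $\det\G\le d\,\delta^{L-1}$. Also $\bm e_i=\bm v_i+\theta_i\bm e_1$ gives $\Gamma_{ii}\le2\bm v_i^T\G\bm v_i+2\Gamma_{11}\le2(\delta+d)$. This proves \eqref{eq:claim}.

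Now let $0<\tau\le\tr\K$ and choose $\alpha=\frac14$ in \eqref{eq:p}. Since $L\alpha/\sqrt\tau\ge100/\sqrt{1601}>2$, we get
\[
p_\tau(\G)\le2Q(2)+32(\delta+d)<0.09 .
\]
As $\log(M-1)=1$, it follows that $\beta_\tau(\G)<1.09$. By \eqref{eq:claim},
\[
F_\tau(\G)\ \ge\ \log3-1.09+\frac12\log\frac4d-\frac{399}{2}\log(1+10^{-5})\ >\ \frac12\log\frac4d+0.48 .
\]
This exceeds the right side of \eqref{eq:upper} by a fixed margin, uniformly in $\G$. In the first instance we did not use $\G\preceq\K$. In the second, both $\tau=\tr\K$ and $\tau=\one^T\K\one$ are allowed. All assertions follow. \hfill$\blacksquare$

\end{document}
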